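# On the behavior of GMRES after convergence: modified Gram-Schmidt and Householder implementations under Gaussian errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liesen, Rozložník and Strakoš observed that Householder simpler GMRES often diverges after it has converged, while the modified Gram-Schmidt (MGS) versions of simpler and classical GMRES do not, even when their basis vectors become linearly dependent. We ask what protects the less accurate orthogonalization. We answer this in a model where the output of each orthogonalization sweep carries independent Gaussian errors of size $\varepsilon\|A\|$, assuming that $\varepsilon\kappa(A)$ is below a fixed inverse power of the dimension. With high probability, the triangular factor computed in $n$ MGS steps has smallest singular value at least $\varepsilon\|A\|\exp(-O(\ell\log^2n))$, where $\ell\le2$ for $\kappa(A)$ up to about $\varepsilon^{-1/2}$. Hence the true residual of MGS simpler GMRES can grow at most quasi-polynomially, whereas that of the Householder version grows exponentially for every matrix close to the identity. In the same model, classical MGS-GMRES reaches a small backward error and keeps it at all later steps. An explicit example in IEEE arithmetic shows that MGS simpler GMRES has no such protection against worst-case rounding errors.

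**Key words.** GMRES, simpler GMRES, modified Gram-Schmidt, loss of orthogonality, rounding errors, random triangular matrices

**AMS subject classifications.** 65F10, 65F25, 65G50, 60B20

## 1. Introduction

Let $Ax=b$ with $A\in\mathbb R^{N,N}$ nonsingular, $N\ge2$ and $b\neq0$. We take $x_0=0$, scale so that $\|A\|=1$, and write $\kappa\equiv\|A^{-1}\|$. Classical GMRES [14] and simpler GMRES [17] both rest on a recursive QR-factorization

$$AZ_n=W_nS_n,\qquad Z_n\equiv[z_1,\dots,z_n]=[z_1,W_{n-1}],\qquad \|z_1\|=1,\tag{1.1}$$

with $W_n=[w_1,\dots,w_n]$ and $S_n$ upper triangular. In the simpler variant $z_1$ is a multiple of $b$. In the classical variant $Az_1$ is a multiple of $b$.

Liesen, Rozložník and Strakoš [9] showed that $Z_n$ becomes ill-conditioned as simpler GMRES converges. They also reported, without proof, two phenomena that occur after convergence [9, Sections 5.2 and 5.3]. First, the true residual of Householder simpler GMRES often turns around and diverges, while that of the MGS version levels off. Second, the coefficient vectors of classical MGS-GMRES stay bounded after the basis has lost linear independence. In both cases one would expect a rank deficient basis to do harm. *Why does it not, and can this be guaranteed?*

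The analyses known to us stop before these phenomena begin. For simpler GMRES, see [4] and in particular [8], where the gap between the true and updated residuals is bounded through the condition number of $Z_n$. Such bounds say nothing once $Z_n$ is numerically rank deficient, and they do not distinguish the two orthogonalizations. Classical GMRES is backward stable in the Householder [6] and MGS [12] implementations; see also [7]. The MGS result and its extensions [2, 3] locate a step with small backward error, using the linear independence of the basis up to that step.

Section 5.3 shows that the first phenomenon cannot follow from upper bounds on rounding errors. We therefore use a random error model, specified in Section 3, which treats both orthogonalizations alike. Let $\varepsilon$ be its error level, fix $0<\delta\le1/2$, and put

$$K\equiv4N/\delta,\qquad \eta\equiv K\varepsilon,\qquad \mu\equiv\eta\kappa .$$

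Note that $K\ge8N\ge16$. Whenever the model is used we assume

$$8K^5\varepsilon\kappa\le1.\tag{1.2}$$

Let $\ell$ be the smallest positive integer with $\mu^\ell\le\eta$, so that $\ell\le2$ if $K\varepsilon\kappa^2\le1$. Each of the following statements holds in the model with probability at least $1-5\delta$.

- For MGS, $\sigma_{min}(S_n)\ge\varepsilon\exp(-c\,\ell\log^2(n/\delta))$ with an absolute constant $c$ (Theorem 4.3). As long as $W_{n-1}$ has full numerical rank, $\sigma_{min}(S_n)\ge\varepsilon\delta/3$ (Theorem 4.5).
- Classical MGS-GMRES reaches a backward error of at most $K^5\varepsilon$ and keeps it through step $N$ (Theorem 5.1).
- The rounding error term in the residual of MGS simpler GMRES grows at most quasi-polynomially in $n$. The Householder residual grows exponentially if, for example, $\|I-A\|\le1/2$ (Theorem 5.3).

Section 2 proves a singular value bound that does not refer to Krylov subspaces. Section 3 describes the implementations and the model. Section 4 bounds $\sigma_{min}(S_n)$, and Section 5 draws the consequences for GMRES.

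We write $\|\cdot\|$ for the 2-norm, $\sigma_{min}(M)\equiv\min_{\|t\|=1}\|Mt\|$, $M^\dagger$ for the pseudoinverse, and $(u;v)$ for stacked vectors. Vectors are padded with trailing zeros when needed.

## 2. A random triangular matrix with adaptively chosen additional rows

We use two elementary facts. A Gaussian variable $\gamma$ with any mean and standard deviation $\sigma>0$ satisfies

$$\mathbb P(|\gamma|\le s\sigma)\le s.\tag{2.1}$$

A Gaussian vector $\xi$ with any mean and covariance satisfies

$$\mathbb E\|\xi\|^4\le3(\mathbb E\|\xi\|^2)^2,\qquad (\mathbb E\|\xi\|)^2\ge\tfrac13\mathbb E\|\xi\|^2.\tag{2.2}$$

The first inequality in (2.2) follows from the scalar case and Minkowski's inequality. The second follows from the first and Hölder's inequality.

Let $v_1,\dots,v_n\in\mathbb R^N$, $n\geq2$, be random vectors with $\|v_k\|\le1$ and $\|v_1\|\ge1/4$. For $k\ge2$ let $\tau_k\in\mathbb R^{k-1}$ be standard Gaussian and independent of $(v_1,\dots,v_k,\tau_2,\dots,\tau_{k-1})$. Thus $v_k$ may depend on all earlier $\tau_j$. Put

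$$T_k\equiv[0,\tau_2,\dots,\tau_k]\in\mathbb R^{k,k},\qquad V_k\equiv[v_1,\dots,v_k],\qquad C_k\equiv\begin{bmatrix}T_k\\V_k\end{bmatrix}.$$

Let $\mathcal L_k\subset\mathbb R^k\oplus\mathbb R^N$ be the orthogonal complement of the range of $C_k$. Let $p_k$ be the largest dimension of a subspace of $\mathcal L_k$ whose elements $(u;u')$ all satisfy $\|u'\|\le\|u\|$. The last row of $T_k$ is zero, so $(e_k;0)\in\mathcal L_k$ and $p_k\ge1$. We denote by $\mathbb E_k$ the expectation conditional on $C_k$ and $v_{k+1}$.

**Lemma 2.1.** *There is an absolute constant $c_1$ such that, with probability at least $1-\delta$,*

$$\sigma_{min}(C_n)^{-2}\le17\,\delta^{-4}\exp\Big(4c_1\sum_{k<n}1/p_k\Big).$$

*Proof.* Let $a\equiv(\tau_{k+1};v_{k+1})$, and let $\Delta$ be its distance from the range of $C_k$. Project $a$ on a subspace that realizes $p=p_k$. Conditionally, the projection is a $p$-dimensional Gaussian vector with covariance at least $I/2$. A noncentral $\chi^2$ variable stochastically dominates a central one, so $\Delta^2$ dominates $\chi_p^2/2$. In particular, all $C_k$ have full column rank almost surely.

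Put $\Phi_k\equiv1+\|C_k^\dagger\|_F^2$, so that $\Phi_1\le17$. In passing to $C_{k+1}$, the inverse of the triangular QR factor gains the column $(-C_k^\dagger a;1)/\Delta$. Hence

$$\Phi_{k+1}=\Phi_k(1+X/\Delta^2),\qquad X\equiv(1+\|C_k^\dagger a\|^2)/\Phi_k .$$

Since $\|v_{k+1}\|\le1$, we have $\mathbb E_kX\le1$, and (2.2) gives $\mathbb E_kX^2\le3$.

If $p\ge5$, then $\mathbb E_k\Delta^{-4}\le4/((p-2)(p-4))$, and the Cauchy-Schwarz inequality gives $\mathbb E_k(X/\Delta^2)\le10/p$. If $p\le4$, then

$$\mathbb E_k(X/\Delta^2)^{1/4}\le(\mathbb E_kX)^{1/4}(\mathbb E_k\Delta^{-2/3})^{3/4},$$

which is bounded by an absolute constant. In both cases $\mathbb E_k(1+X/\Delta^2)^{1/4}\le1+c_1/p_k$. Therefore $\Phi_k^{1/4}\prod_{j<k}(1+c_1/p_j)^{-1}$ is a nonnegative supermartingale, and Markov's inequality finishes the proof. □

It remains to show that $p_k$ is almost proportional to $k$. This holds when a fixed fraction of the singular values of $V_k$ is not small. Let $\mathcal R$ be the event that, for every $k\le n$, the matrix $V_k$ has at least $(k-3)/(4\ell)$ singular values $\ge1/4$. Here $\ell$ can be any positive integer. Put $\lambda\equiv\log(n/\delta)>1$.

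**Lemma 2.2.** *The probability that $\mathcal R$ occurs and $\sum_{k<n}1/p_k>3200\,\ell\lambda^2$ is at most $2\delta$.*

*Proof.* Fix an integer $m\ge\lambda$ with $k_0\equiv12\ell m\le n$. Let $\mathcal A$ be the event that $V_{k_0}$ has at least $m+1$ singular values $\ge1/4$ and $\|T_{k_0}\|_F\le k_0$. It is determined by $C_{k_0}$. Its first condition follows from $\mathcal R$. By Gaussian concentration its second condition fails with probability at most $e^{-k_0^2/25}\le\delta/n$.

On $\mathcal A$ we construct, for $k\ge k_0$, an $m$-dimensional subspace $\mathcal U_k\subset\mathbb R^{k-1}$ and a linear map $L_k:\mathcal U_k\to\mathbb R^N$ whose graph lies in $\mathcal L_k$. If $\phi_k\equiv\|L_k\|_F^2\le1$, then $p_k\ge m$.

To start, require that $T_{k_0}^Tu$ lie in the span of the $m+1$ leading right singular vectors of $V_{k_0}$. This imposes $k_0-m-1$ linear conditions on $u\in\mathbb R^{k_0-1}$, so it holds on some $m$-dimensional subspace $\mathcal U_{k_0}$. Define $L_{k_0}u\equiv-(V_{k_0}^T)^\dagger T_{k_0}^Tu$. Its graph lies in $\mathcal L_{k_0}$, and

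$$\phi_{k_0}^{1/2}\le4\|T_{k_0}\|_F\le4k_0=48\ell m.\tag{2.3}$$

Given $\mathcal U_k$ and $L_k$, put $\mathcal U^+\equiv\mathcal U_k\oplus\mathrm{span}\{e_k\}$ and $L_ke_k\equiv0$. The extended graph still lies in $\mathcal L_k$. Its element $(u;L_ku)$ is orthogonal to the next column $(\tau_{k+1};v_{k+1})$ if and only if $u$ is orthogonal to

$$\xi\equiv\Pi\tau_{k+1}+L_k^Tv_{k+1},$$

where $\Pi$ is the orthogonal projector on $\mathcal U^+$. Let $\mathcal U_{k+1}\equiv\mathcal U^+\cap\xi^\perp$, and let $L_{k+1}$ be the restriction of $L_k$. Then

$$\phi_{k+1}=\phi_k-\|L_k\xi\|^2/\|\xi\|^2 .$$

Put $s\equiv\|L_k^Tv_{k+1}\|^2$. Since $\|v_{k+1}\|\le1$, we have $\|L_kL_k^Tv_{k+1}\|\ge s$. Thus $\mathbb E_k\|L_k\xi\|^2\ge\phi_k+s^2$, while $\mathbb E_k\|\xi\|^2=m+1+s$. By the Cauchy-Schwarz inequality and (2.2),

$$\mathbb E_k\frac{\|L_k\xi\|^2}{\|\xi\|^2}\ge\frac{(\mathbb E_k\|L_k\xi\|)^2}{\mathbb E_k\|\xi\|^2}\ge\frac{\phi_k+s^2}{3(m+1+s)}\ge\frac{\phi_k}{3(m+1+\phi_k^{1/2})}\ge\frac{\phi_k}{150\,\ell m}.$$

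The third inequality is clear for $s\le\phi_k^{1/2}$. For larger $s$ it holds because $s^2/(m+1+s)$ is increasing. The fourth uses $\phi_k\le\phi_{k_0}$ and (2.3).

Let $D\equiv800\,\ell\lambda$. If $Dm\le k\le n$, then $k-k_0\ge750\,\ell m\lambda$, and so

$$\mathbb P(\mathcal A\text{ and }\phi_k>1)\le16n^2e^{-5\lambda}\le\delta/n .$$

Apply this to each $k$ with $D(\lambda+1)\le k\le n$, taking $m=\lfloor k/D\rfloor$. On $\mathcal R$, outside an event of probability $2\delta$, all these $k$ satisfy $p_k\ge k/(2D)$. For smaller $k$ we use $p_k\ge1$. The sum is then at most $D(\lambda+1)+2D\log n\le4D\lambda$. □

The two lemmas give the following result.

**Theorem 2.3.** *There is an absolute constant $c>0$ such that, with*

$$\Gamma_n\equiv\exp\big(c\,\ell\log^2(n/\delta)\big),\tag{2.4}$$

*the probability that $\mathcal R$ occurs and $\sigma_{min}(C_n)<1/\Gamma_n$ is at most $3\delta$.*

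Neither block of $C_n$ obeys such a bound alone. The matrix $V_n$ may be singular, and Viswanath and Trefethen [16] showed that the condition number of a Gaussian triangular matrix grows like $2^n$.

It is known that random perturbations lift small singular values; see [15] for Gaussian perturbations and [5, 10] for stochastic rounding. Those results concern a matrix fixed before the errors are drawn. In a Krylov subspace method each column depends on all earlier errors, and Lemma 4.1 shows that Gaussian errors alone then lift nothing.

## 3. Implementations and the error model

Step $k$ of (1.1) forms $a_k=Az_k$ and applies a *sweep* to it. The sweep returns the coefficients $s_{1k},\dots,s_{k-1,k}$ and a remainder vector, whose norm is $s_{kk}$. For unit vectors $w_j$ put

$$P_0\equiv I,\qquad P_j\equiv(I-w_jw_j^T)P_{j-1}.$$

The MGS sweep returns $s_{jk}=w_j^TP_{j-1}a_k$ and the remainder $P_{k-1}a_k$, which is normalized to give $w_k$.

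The Householder sweep applies the previous reflectors $\Theta_{k-1}\cdots\Theta_1$ to $a_k$. The first $k-1$ entries of the result are the coefficients, and the others form the remainder. The reflector $\Theta_k$ maps the remainder to $s_{kk}e_k$, and $w_k=\Theta_1\cdots\Theta_ke_k$.

For both implementations we define

$$\zeta_j\equiv w_j^TP_{j-1}z_1,\qquad\rho_j\equiv\|P_jz_1\|,\qquad\alpha_n\equiv\min_y\|S_{n+1}(1;-y)\| .$$

Then $P_nz_1=z_1-\sum_{j\le n}\zeta_jw_j$ and $\rho_{j-1}^2=\zeta_j^2+\rho_j^2$, whether or not the $w_j$ are orthogonal. Both $\rho_n$ and $\alpha_n$ are nonincreasing.

In *simpler GMRES* we scale $b$ so that $z_1=b$. The iterate is $x_n=Z_nt_n$, where $S_nt_n=(\zeta_1,\dots,\zeta_n)^T$, and $\rho_n$ is the norm of the updated residual.

In *classical GMRES* we scale $b$ so that $\|x\|=1$ and put $z_1=x$. The algorithm uses only $Az_1=b$. Here $S_{n+1}=[\|b\|e_1,H_{n+1,n}]$ with the usual Hessenberg matrix. The iterate is $x_n=W_ny_n$, where $y_n$ attains the Arnoldi residual norm $\alpha_n$.

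The errors are modeled as follows.

**(M1)** The computed product is $a_k=Az_k+f_k$, where $f_k$ is any measurable function of $z_1,\dots,z_k$ with $\|f_k\|\le\sqrt N\varepsilon$. In classical GMRES $f_1=0$.

**(M2)** For $k\ge2$, each coefficient and each entry of the remainder returned by the sweep has an additive error $\varepsilon\gamma$. So has each $\zeta_j$ in the right hand side for $t_n$.

**(M3)** Each entry of $x_n$ has an additive error $\varepsilon\|t_n\|\gamma$ in simpler GMRES, and $\varepsilon\|y_n\|\gamma$ in classical GMRES.

Each $\gamma$ is a new independent standard Gaussian variable. All other operations are exact, including the generation of $w_k$ from the perturbed remainder and the solution of the small projected problems. The model is an idealization, since it combines the errors of a sweep into one isotropic perturbation.

From now on $W_n$, $Z_n$, $S_n$, $t_n$, $y_n$ and $x_n$ are the computed quantities, and $P_j$, $\zeta_j$, $\rho_j$, $\alpha_j$ are defined exactly in terms of them. Almost surely no remainder vanishes. We run $N$ Householder steps or $N+1$ MGS steps.

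The next lemma is the form taken in this model by Sheffield's observation that MGS is a Householder factorization of an augmented matrix. It was developed by Björck and Paige [1], and the matrix $U_n$ below is the measure of lost orthogonality studied in [11, 12].

**Lemma 3.1.** *For MGS there are strictly upper triangular matrices $U_n$, each a leading block of the next, such that*

$$Q_n\equiv\begin{bmatrix}U_n\\ \widetilde W_n\end{bmatrix},\qquad\widetilde W_n\equiv W_n(I-U_n),$$

*has orthonormal columns and*

$$Q_nS_n=\begin{bmatrix}0\\AZ_n\end{bmatrix}+E_n,\qquad E_n=\begin{bmatrix}\varepsilon T_n\\F_n\end{bmatrix}.\tag{3.1}$$

*Here $T_n=[0,\tau_2,\dots,\tau_n]$ and $F_n=[f_1,f_2+\varepsilon g_2,\dots,f_n+\varepsilon g_n]$, where $(\tau_k;g_k)\in\mathbb R^{k-1}\oplus\mathbb R^N$ is standard Gaussian and independent of the first $k-1$ steps. Moreover,*

$$Q_n^T(0;z_1)=(\zeta_1,\dots,\zeta_n)^T,\qquad\|(I-Q_nQ_n^T)(0;z_1)\|=\rho_n.\tag{3.2}$$

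*For the Householder implementation, (3.1) and (3.2) hold with $U_n=T_n=0$.*

*Proof.* On $\mathbb R^n\oplus\mathbb R^N$ consider the reflectors $\mathcal H_j\equiv I-(-e_j;w_j)(-e_j;w_j)^T$. Let $Q_n$ consist of the first $n$ columns of $\mathcal H_1\cdots\mathcal H_n$. Its $j$-th column is $\mathcal H_1\cdots\mathcal H_{j-1}(0;w_j)$, which is $(0;w_j)$ plus a combination of the vectors $(e_i;-w_i)$, $i<j$. This gives the form of $Q_n$.

By induction, for every $a\in\mathbb R^N$,

$$\mathcal H_k\cdots\mathcal H_1(0;a)=\big((w_j^TP_{j-1}a)_{j\le k};\,P_ka\big).$$

This proves (3.2). It also shows that the computed output of sweep $k$ is

$$\mathcal H_{k-1}\cdots\mathcal H_1\big((0;a_k)+\varepsilon(\tau_k;g_k)\big),$$

where $\varepsilon(\tau_k;g_k)$ is the image of the error in (M2) under $\mathcal H_1\cdots\mathcal H_{k-1}$. This is an orthogonal map of $\mathbb R^{k-1}\oplus\mathbb R^N$ determined by the earlier steps, so $(\tau_k;g_k)$ has the stated distribution. Finally, $\mathcal H_k$ maps the computed output to $(S_ne_k;0)$, which the later reflectors leave fixed. This is (3.1).

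In the Householder case $W_n$ has orthonormal columns, and $\varepsilon g_k$ is the image of the error under $\Theta_1\cdots\Theta_{k-1}$. □

The model contains at most $4N^2$ variables $\gamma$. Let $\mathcal E$ be the event that the sum of their squares is at most $4N^2/\delta$. Then $\mathbb P(\mathcal E)\ge1-\delta$. On $\mathcal E$ we have $\|E_n\|\le\eta$, the error in the right hand side for $t_n$ has norm at most $\eta$, and the error in (M3) has norm at most $\eta\|t_n\|$ or $\eta\|y_n\|$.

Put $\nu_n\equiv\|S_n^{-1}\|$, which is nondecreasing, and $\nu_0\equiv0$. On $\mathcal E$, (3.1) gives

$$U_n=\varepsilon T_nS_n^{-1},\qquad\|U_n\|\le\eta\nu_n,\qquad\|Z_nt\|\le\kappa\|S_nt\|+\mu\|t\|.\tag{3.3}$$

Since $Q_n$ has orthonormal columns, we also have

$$\|U_ny\|\le\tfrac12\|y\|\quad\Longrightarrow\quad\|W_n(I-U_n)y\|\ge\tfrac{\sqrt3}2\|y\|\ge\tfrac1{\sqrt3}\|(I-U_n)y\|.\tag{3.4}$$

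In particular, $\|U_n\|\le1/2$ implies $\sigma_{min}(W_n)\ge1/\sqrt3$. It also implies $\|W_n\|\le2$.

## 4. The smallest singular value of the computed triangular factor

While the basis is nearly orthogonal, $\sigma_{min}(S_n)$ decreases at least as fast as ideal GMRES converges for nearby matrices. Define

$$\psi_n\equiv\max_{\|\widehat A-A\|\le4\eta}\ \min\{\|\pi(\widehat A)\|:\ \deg\pi\le n,\ \pi(0)=1\}.$$

For example, $\psi_n\le(\|I-A\|+4\eta)^n$.

**Lemma 4.1.** *On $\mathcal E$, if $\|U_n\|\le1/2$, then $\sigma_{min}(S_n)\le\alpha_{n-1}\le2\psi_{n-1}$. For the Householder implementation this applies to all $n\le N$.*

*Proof.* Multiplying (3.1) by $[W_n,I]$ gives $W_nS_n=AZ_n+[W_n,I]E_n$. The last term has norm at most $\sqrt5\eta$, and $\sigma_{min}(W_n)\ge1/\sqrt3$. Hence there is an $\widehat A$ with $\|\widehat A-A\|\le\sqrt{15}\,\eta$ and $\widehat AW_{n-1}=W_nS_n[e_2,\dots,e_n]$.

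Let $\deg\pi\le n-1$ and $\pi(0)=1$. Since $S_n$ is triangular, $s_{11}\pi(\widehat A)w_1=W_nS_n(1;-y)$ for some $y$. Thus $\alpha_{n-1}\le\sqrt3(1+\eta)\psi_{n-1}\le2\psi_{n-1}$. The first inequality is immediate. □

In the Householder implementation $\sigma_{min}(S_n)$ can therefore fall exponentially far below the error level. In MGS the block $\varepsilon T_n$ in (3.1) stops the descent. To apply Theorem 2.3 we need to know that MGS cannot lose too much rank.

**Lemma 4.2.** *For MGS, on $\mathcal E$ and outside an event of probability $\delta$, every $W_n$ with $n\le N$ has at least $(n-2)/(4\ell)$ singular values $\ge1/\sqrt3$.*

*Proof.* Let $B_n\equiv AZ_n+F_n$ and $\mathrm{vol}(M)\equiv\det(M^TM)^{1/2}$. For $2\le k\le N$, apply (2.1) to the component of the $k$-th column of $B_N$ along a unit vector orthogonal to the earlier columns. Outside an event of probability $\delta$, each of these columns has distance at least $\varepsilon\delta/N=4\eta/K^2$ from the span of the earlier ones. The first column has norm at least $1/\kappa-\eta\ge\eta$. Since $B_n=W_n(I-U_n)S_n$,

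$$\mathrm{vol}(W_n)\det S_n=\mathrm{vol}(B_n)\ge(4\eta/K^2)^n.\tag{4.1}$$

Let $d$ be the number of singular values of $S_n$ below $2\eta$. By (3.3), $U_n$ has at most $d$ singular values above $1/2$. By (3.4), $W_n$ then has at least $n-d$ singular values $\ge1/\sqrt3$. It remains to bound $n-d$ from below, and we may assume $d\ge1$.

By (3.3), $\|Z_nt\|\le3\mu\|t\|$ on a subspace of dimension $d$. Restricting to vectors with first entry zero shows that $W_n$ has at least $d-1$ singular values $\le3\mu$.

If a matrix has $n$ columns of norm at most one, the product of any $r$ of its singular values is at most $(n/r)^{r/2}\le e^{n/(2e)}$. We apply this to the remaining singular values of $W_n$ and of $S_n/(1+\eta)$ and obtain

$$\mathrm{vol}(W_n)\det S_n\le(3/2)^n(3\mu)^{d-1}(2\eta)^d\le9^n\mu^{d-1}\eta^d .$$

Assumption (1.2) gives $9K^2/4\le\mu^{-1/2}$. Comparison with (4.1) now yields

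$$\mu^{\ell(n-d)}\le\eta^{n-d}\le\mu^{d-1-n/2}.$$

Thus $(\ell+1)(n-d)\ge n/2-1$, which implies the claim. □

**Theorem 4.3.** *Assume (M1)–(M3) and (1.2), and let $2\le n\le N+1$. With probability at least $1-5\delta$ the MGS implementation satisfies $\mathcal E$ and*

$$\sigma_{min}(S_j)\ge\varepsilon/\Gamma_n\qquad\text{for all }j\le n,$$

*where $\Gamma_n$ is given by (2.4).*

*Proof.* Let $\hat v_k$ be the $k$-th column of $A^{-1}B_n$, and put $v_k\equiv\hat v_k/\max\{2,\|\hat v_k\|\}$. This vector depends only on the first $k-1$ steps and on $g_k$, and $\|v_1\|\ge(1-\mu)/2$. By Lemma 3.1 we are in the setting of Section 2.

On $\mathcal E$ we have $2V_k=A^{-1}B_k$ and $\|2V_k-Z_k\|\le\mu$. The matrix $Z_k$ contains $W_{k-1}$, and $(1/\sqrt3-\mu)/2\ge1/4$. Hence the conclusion of Lemma 4.2 implies $\mathcal R$. By Theorem 2.3, both $\mathcal E$ and $\sigma_{min}(C_n)\ge1/\Gamma_n$ hold with probability at least $1-5\delta$. In that case (3.1) and $\varepsilon\le2/\kappa$ give

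$$\|S_nt\|^2=\varepsilon^2\|T_nt\|^2+\|2AV_nt\|^2\ge\varepsilon^2\|C_nt\|^2\ge(\varepsilon/\Gamma_n)^2\|t\|^2 .$$

The claim for $j<n$ follows from $\nu_j\le\nu_n$. □

The bound depends on $A$ only through $\ell$, and it needs no hypothesis on convergence or near breakdown. Since $\alpha_{n-1}\ge\sigma_{min}(S_n)$, it also accounts for the familiar leveling off of the Arnoldi residual in MGS-GMRES; cf. the experiments in [7].

Our proof gives a large constant $c$, so Theorem 4.3 describes a rate of growth rather than a usable numerical bound. A sharper bound holds until $W_n$ is numerically rank deficient. For it we need a perturbed version of the relation in [9, (3.5)] between the residual and the conditioning of the basis.

**Lemma 4.4.** *On $\mathcal E$, both implementations satisfy $\rho_{n-1}\le3\kappa/\nu_n+17n\mu$.*

*Proof.* Let $0\le m\le n-1$ satisfy $\nu_m\le1/(4n\eta)$. Then $\|U_m\|\le1/2$. Let $\theta$ be the distance of $z_1$ from the range of $W_m$. If $\widehat W$ is an orthonormal basis of this range, then $\sigma_{min}([z_1,\widehat W])^2=1-(1-\theta^2)^{1/2}\ge\theta^2/2$. With (3.3) and (3.4) this gives

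$$\theta/\sqrt6\le\sigma_{min}(Z_{m+1})\le\kappa/\nu_{m+1}+\mu .$$

Put $\zeta\equiv(\zeta_1,\dots,\zeta_m)^T$ and $v\equiv z_1-\widetilde W_m\zeta$. By (3.2), the vector $(-U_m\zeta;v)$ has norm $\rho_m$ and is orthogonal to the columns of $Q_m$. Thus $\widetilde W_m^Tv=U_m^TU_m\zeta$. Since $\sigma_{min}(\widetilde W_m)\ge\sqrt3/2$, the component of $v$ in the range of $W_m$ has norm at most $\|U_m\zeta\|/\sqrt3$. The orthogonal component has norm $\theta$. Therefore $\rho_m\le\theta+2\|U_m\zeta\|/\sqrt3$.

The $j$-th column of $U_m$ has norm at most $\eta\nu_j$, and $|\zeta_j|\le\rho_{j-1}$. Hence

$$\rho_m\le\frac{3\kappa}{\nu_{m+1}}+3\mu+\frac{2\eta}{\sqrt3}\sum_{j=1}^m\nu_j\rho_{j-1}.$$

It follows by induction that $\rho_m\le3\kappa/\nu_{m+1}+5n\mu$ for all such $m$. Indeed, the induction hypothesis gives $\nu_j\rho_{j-1}\le17\kappa/4$, so the last term is at most $5m\mu$.

Take the largest such $m$. If $m=n-1$, we are done. Otherwise $\nu_{m+1}>1/(4n\eta)$, and $\rho_{n-1}\le\rho_m\le17n\mu$. □

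**Theorem 4.5.** *Assume (M1)–(M3) and (1.2). With probability at least $1-2\delta$ the MGS implementation satisfies $\mathcal E$ and, for all $2\le n\le N+1$,*

$$\sigma_{min}(W_{n-1})\ge75K^3\varepsilon\kappa\quad\Longrightarrow\quad\sigma_{min}(S_n)\ge\varepsilon\delta/3.\tag{4.2}$$

*Proof.* Let $\gamma_j$ be the first entry of $\tau_{j+1}$, let $\gamma'$ be a further independent standard Gaussian variable, and put

$$M_m\equiv\sum_{j=m+1}^N\zeta_j\gamma_j+\rho_N\gamma' .$$

The numbers $\zeta_j$ and $\rho_j$ are determined by the first $j$ steps, $\gamma_j$ is independent of these steps, and $\zeta_j^2+\rho_j^2=\rho_{j-1}^2$. By backward induction, $M_m$ has distribution $\mathcal N(0,\rho_m^2)$ conditional on the first $m+1$ steps. Thus $M_0$ is standard Gaussian. We have $\mathbb P(|M_0|<\delta)\le0.8\delta$ and $\mathbb P(|\gamma'|>K)\le0.2\delta$. We may therefore assume $\mathcal E$, $|M_0|\ge\delta$ and $|\gamma'|\le K$.

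Let $n$ satisfy the hypothesis in (4.2), and let $t$ be a unit vector with $\|S_nt\|=\sigma_{min}(S_n)$. We may assume $\|S_nt\|\le\varepsilon$. Then $\|Z_nt\|\le2\mu$ by (3.3), and $\rho_{n-1}\le18n\mu$ by Lemma 4.4.

The vector $t^*\equiv(1,-\zeta_1,\dots,-\zeta_{n-1})^T$ satisfies $\|Z_nt^*\|=\rho_{n-1}$ and $\|t^*\|\le\sqrt2$. Let $\omega$ be the first entry of $t$. Since $t-\omega t^*$ has first entry zero and $n\le3N/2$,

$$\|t-\omega t^*\|\le\frac{20n\mu}{\sigma_{min}(W_{n-1})}\le\frac{\delta}{10K}.$$

Hence $|\omega|\ge0.7$. Also $\rho_{n-1}\le\delta/(10K)$, because $\sigma_{min}(W_{n-1})\le1$.

Now $e_1^TT_nt^*=M_{n-1}-M_0$. Since $\|T_{N+1}\|\le K$, the Cauchy-Schwarz inequality gives $|M_{n-1}|\le\sqrt2K\rho_{n-1}\le0.15\delta$. Consequently

$$\|S_nt\|\ge\varepsilon|e_1^TT_nt|\ge\varepsilon(0.7\cdot0.85\,\delta-0.1\,\delta)\ge\varepsilon\delta/3 .\qquad\square$$

## 5. Numerical stability after convergence

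### 5.1. Classical GMRES

For the classical variant we obtain a polynomial bound at every step after convergence. The reason is that the errors in the Hessenberg coefficients do not influence the basis vectors.

**Theorem 5.1.** *Consider classical MGS-GMRES under (M1)–(M3) and (1.2). Let $k$ be the last index with $\|U_k\|\le1/2$. Then $k\le N$, and with probability at least $1-2\delta$,*

$$\|y_n\|\le K^4\|x\|\quad\text{and}\quad\|b-Ax_n\|\le K^5\varepsilon\,\|A\|\|x_n\|\qquad\text{for all }k\le n\le N.$$

*Proof.* We have $U_1=0$. Since $\widetilde W_{N+1}$ has a null vector, $\|U_{N+1}\|=1$. Thus $1\le k\le N$. Assume $\mathcal E$, and recall that $\|x\|=1$.

Since $\|U_{k+1}\|>1/2$ and the first column of $T_{k+1}$ is zero, there is a vector $t=(\omega;-y)$ with

$$\|S_{k+1}t\|<2\varepsilon\|T_{k+1}t\|\le2\eta\|y\|.$$

By (3.3), $\|\omega x-W_ky\|\le3\mu\|y\|+\mu|\omega|$. As $\sigma_{min}(W_k)\ge1/\sqrt3$, it follows that $\|y\|\le2|\omega|$. Therefore $\omega\ne0$ and $\alpha_n\le\alpha_k\le4\eta$ for $n\ge k$.

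Next we bound parts of the inverses of the leading $j$-by-$j$ blocks $H_j$ of $H_{N+1,N}$, without using $\mathcal E$. Condition on the errors in all remainders. This fixes all $w_j$ and $f_j$. The entries of $H_N$ on and above the diagonal are then independent Gaussian variables with variance $\varepsilon^2$, and all $H_j$ are nonsingular almost surely.

For $i\le j$ we have $H_j^{-1}e_i=q/(e_i^TH_jq)$, where $q$ is a unit vector orthogonal to the other $j-1$ rows. Given these rows, $e_i^TH_jq$ is Gaussian with standard deviation $\varepsilon\|q_{i:j}\|$. By (2.1), outside an event of probability $\delta$,

$$\|(H_j^{-1}e_i)_{i:j}\|\le N^2/(\varepsilon\delta)\qquad\text{for all }i\le j\le N.\tag{5.1}$$

For $j>k$ let $\tilde y_j\equiv H_j^{-1}\|b\|e_1$. Then $\tilde y_j-y_k=H_j^{-1}r$, where $r\equiv\|b\|e_1-H_{k+1,k}y_k$ has norm $\alpha_k$ and is supported in the first $k+1$ positions. By (5.1),

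$$\|(\tilde y_j)_{k+1:j}\|\le4KN^{5/2}/\delta.\tag{5.2}$$

For an unreduced Hessenberg matrix with $H_j$ nonsingular, $y_j$ is a convex combination of $y_{j-1}$ and $\tilde y_j$. This is the standard relation between GMRES and FOM [13, Section 6.5.7]. Hence (5.2) also bounds $\|(y_n)_{k+1:n}\|$. The contribution of these entries to $W_ny_n$ has norm at most $4KN^3/\delta\le K^4/64$.

By (3.3), $\|x-W_ny_n\|\le\mu(5+\|y_n\|)$. The first $k$ entries of $y_n$ therefore satisfy

$$\|(y_n)_{1:k}\|\le\sqrt3\,\big(1+\mu(5+\|y_n\|)+K^4/64\big).$$

Adding the two parts and using (1.2) gives $\|y_n\|\le K^4/20$. With (M3) we obtain $\|x-x_n\|\le1/2$, so $\|x_n\|\ge1/2$. Finally, (3.1) gives

$$\|b-Ax_n\|\le\alpha_n+\eta(1+\|y_n\|)+\eta\|y_n\|\le K^4\eta/8 .\qquad\square$$

The bound on $\alpha_k$ is the counterpart, in our model, of the theorem of Paige, Rozložník and Strakoš [12]. The conditioning argument behind (5.1) is of the kind used in [15]. What is new is the conclusion for $n>k$, which places no restriction on the rank of $W_n$.

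### 5.2. Simpler GMRES

For the simpler variant, the size of $\nu_n$ decides whether the true residual diverges.

**Lemma 5.2.** *For both implementations of simpler GMRES, on $\mathcal E$,*

$$\|b-Ax_n\|\le\rho_n+K^4\varepsilon\kappa\max\{1,\varepsilon\nu_n\}\qquad\text{for all }n\le N.\tag{5.3}$$

*With probability at least $1-2\delta$,*

$$\|b-Ax_n\|\ge16K^{-2}\varepsilon^2\nu_n\qquad\text{for all }n\le N.\tag{5.4}$$

*Proof.* The $j$-th column of $S_n^{-1}$ has norm at most $\nu_j$, and $|\zeta_j|\le\rho_{j-1}$. By Lemma 4.4,

$$\|t_n\|\le\sum_{j=1}^n\nu_j\rho_{j-1}+\eta\nu_n\le3n\kappa+18n^2\mu\nu_n .$$

By (3.1), $(0;b-AZ_nt_n)=(0;b)-Q_nS_nt_n+E_nt_n$. Using (3.2) and (M3),

$$\|b-Ax_n\|\le\rho_n+\eta+2\eta\|t_n\|\le\rho_n+7n\mu+36n^2\mu\eta\nu_n .$$

Since $n\le K/8$, this gives (5.3).

Conditional on the basis and on $S_n$, the component of $t_n$ along the leading left singular vector of $S_n^{-1}$ is Gaussian with standard deviation $\varepsilon\nu_n$. Conditional also on $t_n$, the component of $b-Ax_n$ along the leading left singular vector of $A$ is Gaussian with standard deviation $\varepsilon\|t_n\|$. Applying (2.1) to both with $s=\delta/N=4/K$, for each $n$, gives (5.4). □

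**Theorem 5.3.** *Consider simpler GMRES with $\|b\|=1$ under (M1)–(M3) and (1.2).*

*(i) With probability at least $1-3\delta$, the Householder implementation satisfies*

$$\|b-Ax_n\|\ge\frac{8\varepsilon^2}{K^2\psi_{n-1}}\qquad\text{for all }n\le N.$$

*(ii) Let $2\le m\le N$. With probability at least $1-5\delta$, the MGS implementation satisfies*

$$\|b-Ax_n\|\le\rho_n+K^4\varepsilon\kappa\,\Gamma_m\le6\kappa\psi_n+2K^4\varepsilon\kappa\,\Gamma_m\qquad\text{for all }n\le m.$$

*(iii) With probability at least $1-2\delta$, the inequalities in (ii) hold with $3/\delta$ in place of $\Gamma_m$ for all $2\le n\le N$ such that $\sigma_{min}(W_{n-1})\ge75K^3\varepsilon\kappa$.*

*Proof.* Part (i) follows from (5.4) and Lemma 4.1. The first inequalities in (ii) and (iii) follow from (5.3) with Theorems 4.3 and 4.5, respectively.

For the second inequalities, note that $1/\nu_{n+1}\le2\max\{\psi_n,\eta\}$. This follows from Lemma 4.1 if $\|U_{n+1}\|\le1/2$, and from (3.3) otherwise. Lemma 4.4 then gives $\rho_n\le6\kappa\psi_n+40n\mu\le6\kappa\psi_n+K^4\varepsilon\kappa$. □

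The quantity $\psi_n$ that drives the MGS residual down thus drives the Householder residual up. As an illustration, let $\|I-A\|\le1/2$, so that $\kappa\le2$, $\ell\le2$ and $\psi_n\le0.6^n$. Fix a small $\delta$, take $N=\lceil\log^2(1/\varepsilon)\rceil$, and let $\varepsilon\to0$. With the stated probabilities, the MGS residual is at most $\varepsilon^{1-o(1)}$ for all $2\log(1/\varepsilon)\le n\le N$. The Householder residual exceeds one for all $5\log(1/\varepsilon)\le n\le N$, and at step $N$ it exceeds every fixed power of $1/\varepsilon$.

### 5.3. An example in floating point arithmetic

If MGS is protected by its own errors, the protection should disappear when it happens to orthogonalize exactly. We now leave the model and show that this occurs.

We use IEEE double precision with rounding to nearest and correctly rounded vector norms. Each row of a matrix-vector product is summed from the last column to the first, which becomes the usual order if the numbering is reversed. Let $N=256$ and

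$$A=I+\tfrac12\sum_{i=4}^{255}e_{i+1}e_i^T+2^{-7}\sum_{i=66}^{256}e_i(e_2-e_1)^T,$$

$$b_1=b_2=b_3=1,\qquad b_i=(-1)^i\,2^{4-\min\{i,65\}}\quad(i\ge4).$$

These data are not normalized. We have $\|A-I\|<0.68$, so $\kappa(A)<6$, and $\|b\|<3$.

**Theorem 5.4.** *For these data and this arithmetic, MGS simpler GMRES as given in [9, Appendix], with $x_0=0$, computes exactly orthonormal vectors $w_1,\dots,w_{253}$. For $62\le n\le253$ its updated residual has norm at most $2^{-57}$, while*

$$\|b-Ax_n\|\ge2^{\,n-127}-3 .$$

*Proof.* The entries of $b$ are signed powers of two, so the computed $z_1$ equals $\beta b$ for a floating point number $\beta>0$.

In the product $Az_1$, rows 1 to 4 give $\beta$, and rows 5 to 65 give zero exactly. In each later row the partial sum before column 2 is $\pm2^{-62}\beta$. Adding $2^{-7}\beta$ gives $2^{-7}\beta$ after rounding, since the relative change is $2^{-55}$. Column 1 then cancels this value. Hence $s_{11}=2\beta$ and $w_1=\frac12(e_1+e_2+e_3+e_4)$.

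All later products, sweeps and residual updates are exact. They give $w_j=e_{j+3}$ for $j\ge2$. The matrix $S_n$ is bidiagonal, with diagonal $(2\beta,\frac14,\frac12,\dots,\frac12)$ and ones above it. Moreover, $\zeta_1=2$ and $\zeta_j=b_{j+3}$ for $j\ge2$. The updated residual is $b$ with its first $n+3$ entries set to zero, so its norm is at most $16\cdot2^{-61}$ for $n\ge62$.

The signs of the $\zeta_j$ alternate, so no cancellation occurs in the back substitution for $t_n=(\theta_1,\dots,\theta_n)^T$. By monotonicity of rounding, $|\theta_n|\ge2^{-60}$ and $|\theta_j|\ge2|\theta_{j+1}|$ for $2\le j<n$. Thus $|\theta_2|\ge2^{n-62}$ and $\beta|\theta_1|\ge(1-2^{-53})2^{n-63}$.

The last entries of $w_1,\dots,w_{n-1}$ vanish. The last entry of $x_n$ is therefore the rounded value of $\theta_1\beta b_{256}$, and its modulus is at least $2^{n-125}$. Since $\sigma_{min}(A)>1/4$ and $\|b\|<3$, the claim follows. □

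## 6. Conclusions

The errors of a Householder sweep act as a perturbation of $A$. The process goes on converging for the perturbed matrix, and its triangular factor can become exponentially ill-conditioned. The errors of an MGS sweep also add the rows $\varepsilon T_n$ to the matrix being factorized. By the identity $U_nS_n=\varepsilon T_n$, these rows cause the loss of orthogonality. Under Gaussian errors and assumption (1.2) they also regularize $S_n$, which explains in this model the contrast observed in [9]. In the same model, classical MGS-GMRES can be run past the loss of linear independence without losing backward stability.

The positive results are theorems about the model (M1)–(M3), not about IEEE arithmetic. Theorem 5.4 shows that, for simpler GMRES, some assumption on the errors beyond their size is necessary. The powers of $K$ are pessimistic, and (1.2) does not cover the very ill-conditioned test matrix of [9]. We do not know whether $\Gamma_n$ in Theorem 4.3 can be replaced by a polynomial in $n/\delta$.
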